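# FINITE REGULAR CONSTRAINED MARKOV CHAINS: A SHORT PROOF FOR STATIONARY AND ASYMPTOTICALLY STATIONARY POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the two main theorems of Altman and Shwartz on constrained Markov chains with finitely many states and actions, under their assumption that the chain is regular for every stationary deterministic policy.

The first theorem provides an optimal stationary policy for every feasible problem under the expected average, sample average, discounted, asymptotic discounted and Schäl criteria. The second states that, for these criteria other than the discounted one, a policy which converges almost surely to an optimal stationary policy is optimal. The proof rests on two balance relations and one deterministic contraction lemma, which treat the law of the process and its sample frequencies together.

The original statement also covers the cost discounted from a fixed time $N$. For this cost we obtain an optimal policy which is stationary from time $N$ on, and show that an optimal policy which is stationary from time 0 need not exist. We close with the application to adaptive control.

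## 1. INTRODUCTION.

A controller who does not know the transition probabilities of a Markov chain must experiment, and can hope for optimality only under criteria which ignore any finite initial period. Altman and Shwartz [3] studied four such criteria in the presence of constraints; one of them adapts a criterion of Schäl [17]. Their main results [3, Theorems 2.1 and 2.2] concern finite regular chains. They say that feasible problems have optimal stationary policies, and that optimality passes from a stationary policy to every *Asymptotically Stationary* (AS) policy which converges to it.

Several parts of this theory have other sources. The reduction of the expected average and discounted problems to Linear Programs is classical: see Derman [6], Kallenberg [11], Borkar [5] and Altman [1, Chapters 3 and 4], and Luo and Pappas [12] for a recent account of the average case. Sample frequencies under arbitrary policies are treated in [6], [2], by Ross and Varadarajan [16] and by Mannor and Tsitsiklis [15]. For converging controls, Mandl [13] derived the law of large numbers from martingale theory. Convergence of the law of the state under history-dependent transitions is also studied for adaptive Monte Carlo methods; see Fort, Moulines and Priouret [7] and the references there.

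In [3], as in [7], convergence of the law and convergence of the sample frequencies have separate proofs. In [3] the first uses truncated transition matrices and continuity of invariant distributions. The second passes through recurrence, conditional frequencies and the results of [2]. The proof below is shorter for two reasons.

(i) Under an AS policy, the law of the state and its sample frequency satisfy *the same* recursion, $\mu_{t+1}=\mu_tP^g+o(1)$. One deterministic lemma therefore gives both limits. No coupling, Poisson equation, stopping time or perturbation theorem is needed. The ergodic theorem for stationary policies comes out as a special case.

(ii) A telescoping sum shows that, under *every* policy, the asymptotic discounted cost is at least $(1-\beta)^{-1}$ times the expected average cost. This replaces the uniform mixing estimate and the limit of optimal $N$-stage policies in [3, Section 4.3].

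The tools themselves are old. The contraction estimate is Doeblin's, and its use for non-homogeneous chains is standard [10]. The martingale differences are of the kind used in [13] and [15]. For the expected average and discounted costs we use the classical argument, written out in full. The sample average cost needs only the same argument along each path, so the measurable selections of [3] drop out. Apart from elementary probability, the proof of the main theorems quotes only that a finite stochastic matrix has an invariant distribution.

One clause of [3, Theorem 2.1] requires a correction. For the $N$-stage discounted cost, the argument in [3] yields a policy which is stationary once a clock has been added to the state. We prove the clause in this form. Without the clock it is false for every $N\ge1$ (see the Appendix).

Section 2 states the theorems, and Section 3 identifies the limiting frequencies and costs. Sections 4 and 5 then prove the first and the second theorem. Section 6, which these proofs do not use, gives the application to unknown transition probabilities.

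### The model.

The state space $\mathbf X=\{1,\dots,J\}$ and the action space $\mathbf A$ are finite. Write $X_t,A_t$ for the state and action at time $t\ge0$, and set $H_t:=(X_0,A_0,\dots,X_t,A_t)$ and $\mathcal F_t:=\sigma(H_{t-1},X_t)$. A policy $u$ specifies the conditional law $u_t(\cdot\mid H_{t-1},X_t)$ of $A_t$ given $\mathcal F_t$. Together with an initial state $x$ it determines a probability $P_x^u$, with expectation $E_x^u$, under which
$$P_x^u(X_{t+1}=y\mid H_t)=P_{X_tA_ty}.\tag{1.1}$$

A *stationary* policy $g$ always draws $A_t$ from $g(\cdot\mid X_t)$. Its transition matrix is $P^g_{yv}:=\sum_a g(a\mid y)P_{yav}$. We write $u\in\mathbf G(g)$, and call $u$ an AS policy, if for every $x$ and $a$,
$$u_t(a\mid H_{t-1},X_t)-g(a\mid X_t)\to0\qquad P_x^u\text{ a.s.}\tag{1.2}$$
The definition in [3] requires convergence at all states, not only the current one, so it implies (1.2). Note that $g\in\mathbf G(g)$. The assumption of [3] is:

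**A1:** For every stationary deterministic policy $\gamma$, the matrix $P^\gamma$ is regular, that is, some power of it has only positive entries.

Distributions are row vectors, $\delta_x$ is the unit mass at $x$, and $\|\cdot\|$ is the $\ell^1$ norm. Let $S$ be the set of distributions on $\mathbf X\times\mathbf A$. For vectors $z$ on $\mathbf X\times\mathbf A$ and $\mu$ on $\mathbf X$, put
$$\bar z(y):=\sum_a z(y,a),\qquad (zP)(v):=\sum_{y,a}z(y,a)P_{yav},\qquad(\mu\otimes g)(y,a):=\mu(y)g(a\mid y).$$
Thus $(\mu\otimes g)P=\mu P^g$. The *policy of* $z\in S$ is the stationary policy $g(a\mid y):=z(y,a)/\bar z(y)$, taken uniform where $\bar z(y)=0$. It satisfies $z=\bar z\otimes g$.

## 2. THE PROBLEMS AND THE MAIN RESULTS

Fix real functions $c,d^1,\dots,d^K$ on $\mathbf X\times\mathbf A$, a vector $V\in\mathbb R^K$ and a discount factor $0<\beta<1$. The *expected average* and *sample average* costs are
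$$C_{ea}(x,u):=\limsup_{t\to\infty}\frac1{t+1}E_x^u\sum_{s=0}^tc(X_s,A_s),\qquad C_{av}:=\limsup_{t\to\infty}\frac1{t+1}\sum_{s=0}^tc(X_s,A_s).$$
The *$N$-stage*, ordinary and *asymptotic* expected discounted costs are
$$C^N_{ed}(x,u):=E_x^u\sum_{t=N}^\infty\beta^{t-N}c(X_t,A_t),\qquad C_{ed}:=C^0_{ed},\qquad C_{aed}:=\limsup_{N\to\infty}C^N_{ed}.$$
Replacing $c$ by $d^k$ defines $D^k_{ea},D^k_{av},D^{N,k}_{ed},D^k_{ed}$ and $D^k_{aed}$.

Given $x$, each of the problems $COP_{ea}$, $COP_{ed}$, $COP^N_{ed}$ and $COP_{aed}$ asks to minimize the corresponding $C(x,u)$ over the *feasible* policies, those with $D^k(x,u)\le V_k$ for all $k$. A problem is called feasible if it has a feasible policy.

For $COP_{av}$, a policy $u$ is feasible if $D^k_{av}\le V_k$ holds $P^u_x$ a.s. for all $k$ and $x$. A feasible policy $v$ is optimal if, for every feasible $u$, every $x$ and every constant $M$,
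$$P_x^u(C_{av}\le M)>0\quad\text{implies}\quad P_x^v(C_{av}\le M)=1.\tag{2.1}$$

Schäl's problem $COP_{sd}$ is posed relative to a *reference policy* $g^*$, which is an optimal stationary policy for $COP_{ed}$ at $x$. It thus presupposes that $COP_{ed}$ is feasible. Put
$$\Delta_N(u):=C^N_{ed}(x,u)-E_x^u\,C_{ed}(X_N,g^*),\tag{2.2}$$
and define $\Delta^k_N(u)$ in the same way from $d^k$. A policy $u$ is feasible if $\lim_N\Delta_N^k(u)\le0$ for all $k$. It is optimal if in addition $\Delta_N(u)\to0$.

**Theorem 2.1:** *Assume A1.*

*(i) Each of $COP_{ea}$, $COP_{av}$, $COP_{ed}$, $COP_{aed}$ and $COP_{sd}$ has an optimal stationary policy whenever it is feasible.*

*(ii) If $COP^N_{ed}$ is feasible, it has an optimal policy which is stationary for the state $(X_t,\min\{t,N\})$. Such a policy is Markov, and is stationary from time $N$ on.*

**Proof:** See Theorems 4.1–4.4. ■

**Theorem 2.2:** *Assume A1. If a stationary policy $g$ is optimal for one of $COP_{ea}$, $COP_{av}$, $COP_{aed}$ and $COP_{sd}$, then every $u\in\mathbf G(g)$ is optimal for that problem.*

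**Proof:** See Theorem 5.1. ■

## 3. FREQUENCIES AND COSTS

Fix $x$ and $u$. Let $e_t\in S$ be the unit mass at $(X_t,A_t)$. The *law* of this pair and its *sample frequency* are
$$m_t:=E_x^u e_t,\qquad f_t:=\frac1{t+1}\sum_{s=0}^te_s.$$
In these terms,
$$C_{av}=\limsup_t c\cdot f_t,\qquad C_{ea}=\limsup_t c\cdot E_x^uf_t,\qquad C^N_{ed}=\sum_{j\ge0}\beta^j\,c\cdot m_{N+j}.\tag{3.1}$$

### 3.1. Balance and contraction.

**Lemma 3.1:** *The following hold for $w_t=m_t$, and almost surely for $w_t=f_t$:*
$$\bar w_{t+1}-w_tP\to0\qquad\text{for every policy }u,\tag{3.2}$$
$$w_t-\bar w_t\otimes g\to0\qquad\text{if }u\in\mathbf G(g).\tag{3.3}$$

**Proof:** Call a uniformly bounded sequence of random vectors *negligible* if its expectations tend to 0 and its time averages tend to 0 a.s. A bounded sequence which tends to 0 a.s. is negligible. So is a bounded sequence of martingale differences. Indeed, by orthogonality the average of its first $n^2$ terms has second moment $O(n^{-2})$. This is summable, so these averages tend to 0 a.s., and boundedness fills the gaps between squares.

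By (1.1), $\bar e_{t+1}-e_tP$ is a sequence of martingale differences. Next,
$$e_t-\bar e_t\otimes g=\big(e_t-E_x^u[e_t\mid\mathcal F_t]\big)+\big(E_x^u[e_t\mid\mathcal F_t]-\bar e_t\otimes g\big).$$
The first term is a martingale difference, and the second tends to 0 a.s. under (1.2). So $\bar e_{t+1}-e_tP$ is always negligible, and $e_t-\bar e_t\otimes g$ is negligible if $u\in\mathbf G(g)$.

Taking expectations gives the claims for $m_t$. Taking time averages gives those for $f_t$, since the average of $\bar e_1,\dots,\bar e_{t+1}$ is $\bar f_{t+1}+O(1/t)$. ■

**Lemma 3.2:** *Assume A1 and let $g$ be stationary. Then $P^g$ has a unique invariant distribution $\pi^g$, whose entries are positive. Any distributions $\mu_t$ with $\mu_{t+1}-\mu_tP^g\to0$ converge to $\pi^g$.*

**Proof:** Let $\gamma$ choose at each state an action which is most likely under $g$. Then $P^g\ge P^\gamma/|\mathbf A|$ entrywise, so some power $Q:=(P^g)^n$ has all entries at least some $\epsilon>0$. Let $\pi$ be an invariant distribution of $P^g$. Its entries are positive because $\pi=\pi Q$.

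If the entries of a vector $v$ sum to zero, subtracting $\epsilon$ from every entry of $Q$ does not change $vQ$. The resulting matrix is nonnegative with row sums $1-J\epsilon$, so $\|vQ\|\le(1-J\epsilon)\|v\|$. Using the hypothesis $n$ times gives $\mu_{t+n}-\pi=(\mu_t-\pi)Q+o(1)$. Therefore
$$\limsup_t\|\mu_t-\pi\|\le(1-J\epsilon)\limsup_t\|\mu_t-\pi\|,$$
and $\mu_t\to\pi$. Uniqueness follows by taking $\mu_t$ constant. ■

### 3.2. The limits.

Put $\eta^g:=\pi^g\otimes g$ and $L:=\{z\in S:\bar z=zP\}$.

**Theorem 3.3:** *Assume A1.*

*(i) If $z\in L$ and $g$ is its policy, then $z=\eta^g$.*

*(ii) Under any policy, all limit points of $E_x^uf_t$, and almost surely all limit points of $f_t$, belong to $L$.*

*(iii) If $u\in\mathbf G(g)$, then $m_t\to\eta^g$, and $f_t\to\eta^g$ a.s. Consequently*
$$C_{ea}(x,u)=c\cdot\eta^g,\qquad C_{av}=c\cdot\eta^g\ \text{ a.s.},\qquad\lim_NC^N_{ed}(x,u)=\frac{c\cdot\eta^g}{1-\beta},\tag{3.4}$$
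*and likewise for each $d^k$.*

**Proof:** (i) We have $\bar z=(\bar z\otimes g)P=\bar zP^g$, so $\bar z=\pi^g$.

(ii) Since $f_{t+1}-f_t\to0$, (3.2) gives $\bar f_t-f_tP\to0$ a.s. By bounded convergence its expectation also tends to 0.

(iii) Let $w_t$ be $m_t$, or $f_t$ along a path on which (3.2) and (3.3) hold. These relations give $\bar w_{t+1}-\bar w_tP^g\to0$. Hence $\bar w_t\to\pi^g$ by Lemma 3.2, and $w_t\to\eta^g$ by (3.3). Now (3.4) follows from (3.1). ■

## 4. OPTIMAL STATIONARY POLICIES

For $0<\lambda\le1$ and $b\in\mathbb R^K$, consider the classical program

**LP$(\lambda,b)$:** Minimize $c\cdot z$ over $z\in S$, subject to $d^k\cdot z\le b_k$ for all $k$ and
$$\bar z=(1-\lambda)\delta_x+\lambda\,zP.\tag{4.1}$$

By compactness it has a solution whenever it is feasible. For $\lambda=1$, (4.1) says that $z\in L$.

### 4.1. The two average costs.

**Theorem 4.1:** *Assume A1. If $COP_{ea}$ or $COP_{av}$ is feasible, then so is LP$(1,V)$, and the policy of any solution is optimal for both problems.*

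**Proof:** Let $u$ be feasible for $COP_{ea}$, and let $z$ be a limit point of $E^u_xf_t$. By Theorem 3.3(ii) and (3.1), $z$ is feasible for the program and $c\cdot z\le C_{ea}(x,u)$. So the value $c^*$ of the program satisfies $c^*\le C_{ea}(x,u)$.

If $u$ is feasible for $COP_{av}$, the same reasoning applies to a limit point of $f_t(\omega)$, for almost every $\omega$. It shows that the program is feasible and that $c^*\le C_{av}$ a.s. In particular, $P_x^u(C_{av}\le M)>0$ forces $c^*\le M$.

Let $g$ be the policy of a solution. By Theorem 3.3(i) that solution is $\eta^g$. By (3.4), $g$ is feasible for both problems and has cost $c^*$, almost surely in the case of $COP_{av}$. ■

### 4.2. The discounted costs.

**Theorem 4.2:** *In any finite model, with or without A1:*

*(i) If $COP_{ed}$ is feasible, then so is LP$(\beta,(1-\beta)V)$, and the policy of any solution is optimal.*

*(ii) If $COP^N_{ed}$ is feasible, it has an optimal policy which is stationary for $(X_t,\min\{t,N\})$.*

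**Proof:** (i) For any policy $u$, put $z^u:=(1-\beta)\sum_t\beta^tm_t\in S$. Then $c\cdot z^u=(1-\beta)C_{ed}(x,u)$, and likewise for $d^k$. Since $\bar m_0=\delta_x$ and $\bar m_{t+1}=m_tP$, the vector $z^u$ satisfies (4.1) with $\lambda=\beta$. So every feasible policy gives a feasible point of the program.

Let $z$ be a solution and $g$ its policy. It suffices to show that $z^g=z$. Both $z=\bar z\otimes g$ and $z^g=\bar z^g\otimes g$ satisfy (4.1), so $v:=\bar z-\bar z^g$ satisfies $v=\beta vP^g$. Thus $\|v\|\le\beta\|v\|$, and $v=0$.

(ii) Apply (i) to the state $(X_t,\min\{t,N\})$, started at $(x,0)$, with cost $\beta^{-N}1\{j=N\}c(y,a)$ at state $(y,j)$, and likewise for $d^k$. The clock is deterministic, so the two models have the same policies. The discounted costs of the new model are the $N$-stage costs of the old one. ■

### 4.3. The asymptotic discounted cost.

**Theorem 4.3:** *Assume A1. If $COP_{aed}$ is feasible, then so is LP$(1,(1-\beta)V)$, and the policy of any solution is optimal.*

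**Proof:** Under any policy $u$, the sequence $C^N_{ed}$ is bounded and $c\cdot m_N=C^N_{ed}-\beta C^{N+1}_{ed}$. Averaging over $0\le N\le t$ gives
$$c\cdot E_x^uf_t=\frac{1-\beta}{t+1}\sum_{N=0}^tC^N_{ed}+O(1/t).$$
Averaging does not increase an upper limit, so
$$C_{ea}(x,u)\le(1-\beta)\,C_{aed}(x,u),\tag{4.2}$$
and likewise for each $d^k$. By (3.4), equality holds for stationary policies.

Thus every $u$ which is feasible for $COP_{aed}$ is feasible for $COP_{ea}$ with bounds $(1-\beta)V$. Let $g$ be a policy given by Theorem 4.1 for these bounds. It is feasible for $COP_{aed}$, and
$$(1-\beta)C_{aed}(x,g)=C_{ea}(x,g)\le C_{ea}(x,u)\le(1-\beta)C_{aed}(x,u).\qquad■$$

### 4.4. Schäl's criterion.

**Theorem 4.4:** *If $COP_{ed}$ is feasible, then a reference policy exists, and each reference policy $g^*$ is optimal for the problem $COP_{sd}$ which it defines.*

**Proof:** Existence is Theorem 4.2(i). By the Markov property, $\Delta_N(g^*)=\Delta^k_N(g^*)=0$ for all $N$ and $k$. ■

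## 5. OPTIMAL ASYMPTOTICALLY STATIONARY POLICIES

**Theorem 5.1:** *Assume A1, and let $g$ be stationary and $u\in\mathbf G(g)$. For each of $COP_{ea}$, $COP_{av}$, $COP_{aed}$ and $COP_{sd}$, the policy $u$ is feasible (optimal) if and only if $g$ is.*

**Proof:** By (3.4), $u$ and $g$ have the same objective and constraint costs in the first three problems. For $COP_{av}$ these are the same almost sure constants, from every initial state. For $COP_{sd}$, Theorem 3.3(iii) gives
$$\lim_N\Delta_N(u)=\frac{c\cdot\eta^g}{1-\beta}-\sum_y\pi^g(y)\,C_{ed}(y,g^*)=\lim_N\Delta_N(g),$$
and likewise for each $\Delta_N^k$. This holds whether or not $g$ is the reference policy $g^*$. ■

The proof of Theorems 2.1 and 2.2 is now complete.

## 6. ESTIMATION AND ADAPTIVE CONTROL

Suppose that $P$ is unknown. The adaptive theorem [3, Theorem 7.3] assumes a control law which converges to an optimal policy when the estimates converge, and refers to [4] for such laws. We recover that theorem, and then give an explicit convergent law.

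### 6.1. Probing.

Let $n_t(y,a)$ count the times $s<t$ at which $(X_s,A_s)=(y,a)$. Let $\hat P^t_{yav}$ be the fraction of these times at which $X_{s+1}=v$, or $1/J$ if there are none. Put $n_t:=1+\min_{y,a}n_t(y,a)$.

We use the scheme of [3, Algorithm 7.2]. Fix integers $0=T_1<T_2<\cdots$ and numbers $1\ge\epsilon_n\downarrow0$ with $\sum\epsilon_n=\infty$. At time $T_r$, compute a stationary policy $\Phi^r$ from the observations. If $T_r\le t<T_{r+1}$ and the current state is being visited for the $n$th time, set
$$u_t(a\mid H_{t-1},X_t):=\epsilon_n/|\mathbf A|+(1-\epsilon_n)\Phi^r(a\mid X_t).\tag{6.1}$$

**Theorem 6.1:** *Assume A1 and let $u$ be given by (6.1).*

*(i) For any choice of the $\Phi^r$, almost surely $n_t\to\infty$ and $\hat P^t-P=o(n_t^{-1/3})$.*

*(ii) Let $g$ be stationary, and suppose that $\Phi^r\to g$ a.s. from every initial state. By (i), this holds if $\hat P^{T_r}\to P$ implies $\Phi^r\to g$. Then $u\in\mathbf G(g)$, and $u$ is optimal for each problem of Theorem 2.2 for which $g$ is optimal.*

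**Proof:** (i) By Theorem 3.3 and Lemma 3.2, almost surely every limit point of $\bar f_t$ has positive entries. So each state is visited infinitely often, and for all $y,a$,
$$\sum_tP_x^u(X_t=y,A_t=a\mid\mathcal F_t)\ge\sum_n\epsilon_n/|\mathbf A|=\infty.$$
Lévy's form of the Borel–Cantelli Lemma [18, Section 12.15] states that events $B_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on the set where $\sum_tP^u_x(B_t\mid\mathcal F_t)=\infty$. Hence $n_t\to\infty$.

Applying (1.1) at the successive visits to $(y,a)$ shows that the states which follow these visits are independent, with law $P_{ya\cdot}$. Hoeffding's inequality [9] states that a frequency in $n$ independent trials deviates from its mean by more than $h$ with probability at most $2e^{-2nh^2}$. For $h=n^{-2/5}$ this is summable, so $\hat P^t-P=O(n_t^{-2/5})$ a.s.

(ii) Since $\mathbf X$ is finite, both $n$ and $r$ in (6.1) tend to infinity with $t$. So (1.2) holds, and Theorem 2.2 applies. ■

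### 6.2. A convergent control law.

Take $(\lambda,b)=(1,V)$ for $COP_{ea}$ and $COP_{av}$, $(1,(1-\beta)V)$ for $COP_{aed}$, and $(\beta,(1-\beta)V)$ for $COP_{sd}$. The violation of the constraints of LP$(\lambda,b)$ is
$$\rho(z):=\|\bar z-(1-\lambda)\delta_x-\lambda zP\|+\sum_k(d^k\cdot z-b_k)^+.$$
Define $\rho_t$ in the same way from $\hat P^t$. Put $\theta_t:=n_t^{-1/6}$, and write $|\cdot|$ for the Euclidean norm. Let $z_t$ be the unique minimizer over $S$ of the strictly convex function
$$\rho_t(z)+\theta_t\,c\cdot z+\theta_t^2|z|^2,\tag{6.2}$$
and let $\Phi^r$ be the policy of $z_{T_r}$. This combines two standard devices, exact penalties and Tikhonov regularization; see Mangasarian and Meyer [14] and Friedlander and Tseng [8].

**Theorem 6.2:** *Assume A1 and that the chosen problem is feasible. Let $z^*$ be the solution of LP$(\lambda,b)$ of least Euclidean norm, and let $g$ be its policy. Then the policy given by (6.1)–(6.2), which does not use $P$, belongs to $\mathbf G(g)$ and is optimal. In the case of $COP_{sd}$, optimality is relative to the reference policy $g^*=g$.*

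**Proof:** Put $c^*:=c\cdot z^*$. The simplex $S$ is a finite union of polytopes on each of which $\rho$ is affine. At each of their finitely many vertices, either $\rho>0$ or $c\cdot z\ge c^*$. So for some $\kappa\ge0$, the inequality $c\cdot z-c^*+\kappa\rho(z)\ge0$ holds at all these vertices, and hence on $S$.

By Theorem 6.1(i), almost surely $\theta_t\to0$ and $\sup_S|\rho_t-\rho|=o(\theta_t^2)$. Comparing the values of (6.2) at $z_t$ and $z^*$ gives
$$(1-\kappa\theta_t)\rho(z_t)+\theta_t\big[c\cdot z_t-c^*+\kappa\rho(z_t)\big]+\theta_t^2\big(|z_t|^2-|z^*|^2\big)\le o(\theta_t^2).$$
For large $t$ the first two terms are nonnegative, and the third is $O(\theta_t^2)$. Hence $\rho(z_t)\to0$, $c\cdot z_t\to c^*$ and $\limsup|z_t|\le|z^*|$. Every limit point of $z_t$ is therefore a solution of least norm. The solution set is convex, so that solution is unique and $z_t\to z^*$.

The marginal $\bar z^*$ equals $\pi^g$ if $\lambda=1$, and $(1-\beta)\sum_t\beta^t\delta_x(P^g)^t$ if $\lambda=\beta$. In both cases its entries are positive, since a power of $P^g$ is positive. Thus $\Phi^r\to g$. By Section 4, $g$ is optimal, and Theorem 6.1(ii) applies. ■

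## 7. APPENDIX

We show that the clock cannot be removed from Theorem 2.1(ii), for any $N\ge1$ and any $0<\beta<1$. Take $\mathbf X=\{1,2\}$, $\mathbf A=\{a,b\}$, no constraints (or vacuous ones), and for both states $y$,
$$P_{ya2}=\tfrac14,\qquad P_{yb2}=\tfrac34,\qquad c(y,a)=1+1\{y=2\},\qquad c(y,b)=1\{y=2\}.$$
All transition probabilities are positive, so A1 holds.

For any policy put $p_t:=P_x^u(A_t=a)$. Then $P_x^u(X_t=2)=\frac34-\frac12p_{t-1}$ for $t\ge1$, and so
$$C^N_{ed}(x,u)=\frac3{4(1-\beta)}-\frac12\,p_{N-1}+\Big(1-\frac\beta2\Big)\sum_{t\ge N}\beta^{t-N}p_t.$$
A policy is therefore optimal exactly when $p_{N-1}=1$ and $p_t=0$ for all $t\ge N$, which is attainable.

Both states have probability at least $\frac14$ at time $N$. A stationary policy with $p_N=0$ thus never uses $a$, and has $p_{N-1}=0$. Hence no stationary policy on $\mathbf X$ is optimal.
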